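# STRONG UNIFORM CONVERGENCE OF NEAREST NEIGHBOR REGRESSION ESTIMATORS WITH UNCORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=R(X_i)+\varepsilon_i$, where $R$ is continuous and the $X_i$ are a random sample from a density bounded above and away from zero on a convex body in $\mathbb R^d$, $d\ge2$. Given the design, the errors are assumed only to be centered and uncorrelated, with bounded moments of order $t$, $2\le t<\infty$. Put $\gamma=(t-1)/(t+d-2)$, and let $k=k(n)\uparrow\infty$ with $k/n\to0$. The $k$-nearest neighbor estimator converges uniformly to $R$ with probability 1, for all such errors, if and only if $\sum_n k^{-1-\gamma}<\infty$. It does so in probability if and only if $nk^{-1-\gamma}\to0$. For bounded variances the critical number of neighbors is thus $n^{d/(d+1)}$. The conditions remain sufficient for every boundedly supported design in the plane, and for boundedly supported nonatomic doubling designs in $\mathbb R^d$.

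For the designs on convex bodies and Lipschitz $R$, the exact worst-case rate in probability is also found. When $t=2$ the best $k$ gives $n^{-1/(d(d+3))}$, whereas smoothly tapered nearest neighbor weights achieve $n^{-1/(2d+2)}$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent points of $\mathbb R^d$ with common distribution $\mu$ and bounded support $B$, and suppose that $Y_i=R(X_i)+\varepsilon_i$. Among the first $n$ observations, let $(X^x_{in},Y^x_{in})$ be the one whose design point is $i$th closest to $x$ in Euclidean distance, ties going to the smaller index. A *nearest neighbor estimator* of $R$ has the form

$$T_n(x)=\sum_{i=1}^n c_{in}Y^x_{in}.\tag{1.1}$$

Our main concern is with the $k$-NN weights of Cheng (1981), which include $c_{in}=1/k$, $i\le k$.

**Condition 1**

(i) The integers $k=k(n)$ are nondecreasing, $k\to\infty$ and $k/n\to0$.

(ii) $c_{1n}\ge\dots\ge c_{kn}$, $\sum_{i\le k}c_{in}=1$, and $c_{in}=0$ for $i>k$.

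(iii) $\kappa_1/k\le c_{in}\le\kappa_2/k$ for $i\le k$, with constants $\kappa_1,\kappa_2>0$.

For comparison we also use tapered weights.

**Condition 2**

(i) $k\ge n^{1/2}$ and $k/n\to0$.

(ii) $c_{in}=w(i/k)/\sum_{j\le k}w(j/k)$, where $w$ is a fixed nonincreasing $C^\infty$ function on $[0,\infty)$, equal to 1 near 0 and to 0 on $[1,\infty)$.

Devroye (1978) also introduced the more easily computed estimator

$$\hat T_n(x)=T_n(X^x_{1n}).\tag{1.2}$$

Devroye proved strong uniform consistency of $T_n$ under a moment condition on the errors whose order grows with $d$, and asked whether bounded variances are enough. Cheng (1981, 1984) showed that they are. In every dimension one may take $k=n^{1/2}\beta_n\log n=o(n)$ with $\beta_n\to\infty$. Mukerjee (1993) treated infinite variances. Finite-sample uniform bounds are given by Xue and Kpotufe (2018), Jiang (2019), Portier (2021), and Bettinger, Portier and Saumard (2026). All of this work assumes independent observations, and extensions such as Collomb (1985) assume mixing.

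Here we ask what the moment condition delivers when the errors are merely uncorrelated, as in the Gauss–Markov model. The mean and variance of $T_n(x)$ are the same as under independence, so the question concerns only uniformity in $x$. For a nonatomic design on the line, neighborhoods are runs of consecutive order statistics, and the Rademacher–Menshov inequality shows that Cheng's $k$ still gives uniform convergence in probability. We know of no earlier result for $d\ge2$.

This note gives necessary and sufficient conditions on $k$ for every $d\ge2$ and every finite moment order $t\ge2$, under regularity conditions on the design. The critical $k$ depends on the dimension, and always exceeds $n^{1/2}$ by a power of $n$. We also find the exact rate of convergence, and show that tapering the weights improves it by a power of $n$.

## 2. Results

Fix $d\ge2$ and $2\le t<\infty$, and put

$$\gamma=\frac{t-1}{t+d-2},\qquad s=1+d\gamma,\qquad h=(k/n)^{1/d},\qquad a_n=(nk^{-1-\gamma})^{1/s}.$$

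Write $\|g\|_B=\sup_{x\in B}|g(x)|$, let $S(x,r)$ be the closed ball with center $x$ and radius $r$, and let $\mathcal X=\sigma(X_1,X_2,\dots)$. The letters $c,C$ stand for positive constants that may change from line to line.

**Assumption 1.** For some constant $D$ and all $i\ne j$,

$$E(\varepsilon_i\mid\mathcal X)=0,\qquad E(\varepsilon_i\varepsilon_j\mid\mathcal X)=0,\qquad E(|\varepsilon_i|^t\mid\mathcal X)\le D.$$

**Assumption 2**

(i) Either $d=2$, or $\mu$ has no atoms and $\mu(S(x,2r))\le C\mu(S(x,r))$ for all $x\in B$, $r>0$.

(ii) On some open ball, $\mu$ has a density bounded above and away from zero.

**Assumption 3.** $B$ is convex with nonempty interior, and $\mu$ has a density bounded above and away from zero on $B$.

Assumption 3 implies both parts of Assumption 2. The main result concerns the conditions

$$nk(n)^{-1-\gamma}\to0,\tag{2.1}$$

$$\sum_n k(n)^{-1-\gamma}<\infty.\tag{2.2}$$

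**THEOREM 1.** *Let Condition 1 hold and let $R$ be continuous on $B$.*

(a) *Under Assumptions 1 and 2(i), (2.1) implies $\|T_n-R\|_B\to0$ in probability, and (2.2) implies $\|T_n-R\|_B\to0$ with probability 1.*

(b) *Let Assumption 2(ii) hold. If (2.1) fails, there are errors satisfying Assumption 1, with conditional variance 1, for which $\|T_n-R\|_B$ does not tend to 0 in probability. If (2.2) fails, there are such errors for which $\limsup_n\|T_n-R\|_B=\infty$ with probability 1.*

**COROLLARY 1.** *Theorem 1 holds with $\hat T_n$ in place of $T_n$.*

Thus (2.1) and (2.2) are exact criteria for each individual design satisfying Assumption 2. The critical order of $k$ is

$$n^{(t+d-2)/(2t+d-3)}.$$

It equals $n^{d/(d+1)}$ when $t=2$, and its exponent decreases to $1/2$ only as $t\to\infty$.

The errors in (b) depend on the design and need not be identically distributed. Apart from a Gaussian term, they are concentrated on a thin shell around the boundary of a randomly placed neighborhood, positive just inside and negative just outside, or the reverse.

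All our upper bounds use zero correlation only through $E\{(\sum b_i\varepsilon_i)^2\mid\mathcal X\}\le C\sum b_i^2$. They therefore also cover correlated errors whose conditional covariance matrices have bounded eigenvalues.

We do not know whether Assumption 2(i) can be dropped from (a) when $d\ge3$. Without it, the proof gives almost sure convergence under the stronger condition

$$\sum_n n^{(d-1)\gamma}k^{-s}<\infty.\tag{2.3}$$

We turn to rates.

**THEOREM 2.** *Let Condition 1, Assumption 3 and (2.1) hold. If $R$ is Lipschitz and the errors satisfy Assumption 1, then*

$$\|T_n-R\|_B=O_P(h+a_n).$$

*For some such $R$ and errors, $\|T_n-R\|_B$ is not $o_P(h+a_n)$. The best rate that can be guaranteed under Condition 1 is therefore $n^{-\beta}$, attained with $k$ of order $n^{1-d\beta}$, where*

$$\frac1\beta=3d+1+\frac{d^2-1}{t-1}.$$

For $t=2$ this is $n^{-1/(d(d+3))}$. By contrast, for independent observations with bounded conditional variance and $E|Y|^{2+d}<\infty$, Cheng (1981) obtains every exponent below $1/(d+2)$ away from the boundary. Much of the loss is due to the sharp cutoff in the weights.

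**THEOREM 3.** *Let Condition 2, Assumption 3, and Assumption 1 with $t=2$ hold, and let $R$ be Lipschitz. Then*

$$\|T_n-R\|_B=O_P(h+n^{1/2}/k).$$

*With $k$ of order $n^{(d+2)/(2d+2)}$, this is $O_P(n^{-1/(2d+2)})$.*

**COROLLARY 2.** *Theorems 2 and 3 hold with $\hat T_n$ in place of $T_n$.*

Since $2d+2<3d+1$, tapered weights with two moments have a better guaranteed rate than $k$-NN weights with any number of moments. The term $n^{1/2}/k$ corresponds to the bounds of Parzen (1962) and Bierens (1983) for fixed-bandwidth kernels with an integrable Fourier transform.

The proofs borrow from geometric discrepancy theory. Grouping points by how rarely a random ball separates them goes back to Chazelle and Welzl (1989). Lower bounds through the Fourier transform of a ball go back to Beck (1987). For $t=2$, the exponent in Lemma 2 below corresponds to known bounds for range counting and factorization norms; see Muthukrishnan and Nikolov (2012) and Matoušek, Nikolov and Talwar (2020).

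## 3. Proofs

Let $V_n(x)=\sum_i c_{in}R(X^x_{in})$, and let $N_j(x)$ be the index set of the $j$ nearest neighbors of $x$. Under Condition 1 put $\nu_j=k(c_{jn}-c_{j+1,n})$ for $j\le k$. Then $\nu_j\ge0$, $\sum\nu_j\le\kappa_2$, $\nu_k\ge\kappa_1$, and

$$T_n(x)-V_n(x)=\frac1k\sum_{j\le k}\nu_j\sum_{i\in N_j(x)}\varepsilon_i.\tag{3.1}$$

We shall twice use the following identity. If $\delta=(u^{t-2}/N)^{1/(t+d-2)}$, then

$$\delta^{t-1}u^{-t}=\delta^{1-d}N^{-1}u^{-2}=N^{-\gamma}u^{-s}.\tag{3.2}$$

The first lemma collects known facts.

**LEMMA 1.** (i) *Let a random closed ball in $\mathbb R^d$ take finitely many values, and let $\rho(x,y)$ be the probability that it contains exactly one of $x,y$. For $0<\delta\le1$, a set with mutual $\rho$-distances greater than $\delta$ has at most $C\delta^{-d}$ points.*

(ii) *Given $M$ points in the plane, with repetitions allowed, and $K\ge1$, there are at most $C(1+M/K)$ subsets of size at most $CK$ with the following property. Whenever a closed disc contains at most $K$ of the points, those points all belong to one of the subsets.*

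(iii) *Let $M$ be even. Outside an event of probability at most $CM^{d+1}e^{-cK}$, every closed ball containing at most $K$ of $X_1,\dots,X_{M/2}$ has $\mu$-measure at most $8K/M$ and contains at most $16K$ of $X_1,\dots,X_M$.*

Part (i) is the packing lemma of Haussler (1995), in the form of Matoušek (1999, Lemma 5.14). It applies because $m$ balls produce $O(m^d)$ membership patterns in $\mathbb R^d$. Part (ii) is the shallow cutting lemma of Matoušek (1992) in $\mathbb R^3$, after the usual lifting of discs to halfspaces. Part (iii) follows from the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**LEMMA 2.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be fixed. Suppose that $E|\varepsilon_i|^t\le1$ and $E(\sum b_i\varepsilon_i)^2\le\sum b_i^2$ for all real $b_i$. Then, with $S$ ranging over closed balls,*

$$P\Big\{\max_{m\le N}\max_S\Big|\sum_{i\le m,\ x_i\in S}\varepsilon_i\Big|>y\Big\}\le CN^{s-\gamma}y^{-s},\qquad y>0.$$

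PROOF. First take $m=N$ only. Let $A$ be the event in question, and suppose $p=P(A)>0$. Choose a maximizing ball $S$ from a fixed finite list, let $\sigma$ be the sign of its sum, and put $g_i=\sigma1_A1\{x_i\in S\}$. Then

$$yp\le\sum_iE\varepsilon_ig_i.$$

Define $\rho$ as in Lemma 1(i), using the law of $S$ given $A$. For every $q>0$ we have $E|g_i-g_j|^q=p\rho(x_i,x_j)$.

Given $0<\delta\le1$, choose $L$ with $\delta/2<2^{-L}\le\delta$. For $0\le l\le L$, let $I_l$ be a maximal set of indices with mutual $\rho$-distances greater than $2^{-l}$. Then $|I_l|\le C2^{ld}$, and $I_0$ has one element. Attach each index to a nearest member of $I_L$, and each $a\in I_l$, $l\ge1$, to a nearest member $a'$ of $I_{l-1}$. Write $g_i$ as a telescoping sum along its chain of attachments.

By Hölder's inequality, the first links contribute at most $N(p\delta)^{1-1/t}$ to $\sum E\varepsilon_ig_i$. Let $J_a$ be the set of indices whose chain passes through $a$ at level $l$. These sets partition $\{1,\dots,N\}$, so the links leaving level $l$ contribute

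$$\sum_{a\in I_l}E\Big\{(g_a-g_{a'})\sum_{i\in J_a}\varepsilon_i\Big\}\le(2^{1-l}p)^{1/2}\sum_{a\in I_l}|J_a|^{1/2}\le C(Np2^{l(d-1)})^{1/2}.$$

The common endpoint in $I_0$ contributes at most $(Np)^{1/2}$. Since $d\ge2$, summation gives

$$yp\le N(p\delta)^{1-1/t}+C(Np\delta^{1-d})^{1/2}.$$

With $u=y/N$, it follows that

$$p\le C\max\{\delta^{t-1}u^{-t},\ \delta^{1-d}N^{-1}u^{-2}\}.$$

This also holds for $\delta>1$, because $p\le P(\sum|\varepsilon_i|>y)\le u^{-t}$. By (3.2), $p\le CN^{s-\gamma}y^{-s}$.

For the maximum over $m$ we use the classical bisection argument (see Móricz, 1976). After appending zeros, we may assume that $N$ is a power of 2. Every initial segment is a disjoint union of dyadic intervals, with at most one of each length $N2^{-l}$. Apply the bound just proved to each of the $2^l$ intervals of that length, with threshold $y/(2(l+1)^2)$. The required probability is at most

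$$C\sum_{l\ge0}2^l(N2^{-l})^{s-\gamma}(l+1)^{2s}y^{-s}.$$

The series converges because $s-\gamma=1+(d-1)\gamma>1$. □

Let $W(N,K)$ be the maximum of $|\sum_{i\in F}\varepsilon_i|$ over all sets $F=\{i\le m:X_i\in S\}$ such that $m\le N$, $S$ is a closed ball centered in $B$, and $|F|\le K$.

**LEMMA 3.** *Under Assumptions 1 and 2(i), if $N$ is a power of 2, $1\le K\le N$ and $u>0$, then*

$$P\{W(N,K)>uK\}\le CNK^{-1-\gamma}u^{-s}+CN^{d+2}e^{-cK}.$$

PROOF. We construct, from the design alone and outside an event of probability $CN^{d+2}e^{-cK}$, at most $CN/K$ index sets of size at most $CK$ such that each $F$ lies in one of them. Lemma 2, applied conditionally to each of these sets with the errors rescaled by a constant, then gives the result.

One index set takes care of all $m\le8K$. For any other $m$, choose a power $M$ of 2 with $M/2<m\le M$, and put $v=8K/M<1$. By Lemma 1(iii), we may assume that the ball defining $F$ has measure at most $v$ and contains at most $16K$ of the first $M$ points. When $d=2$, Lemma 1(ii) supplies $CM/K$ index sets for this $M$.

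In the doubling case put $r(x)=\sup\{r:\mu(S(x,r))\le v\}$ for $x\in B$. Then $0<r(x)\le\operatorname{diam}B$ and

$$\mu(S(x,r(x)/2))\le v\le\mu(S(x,r(x))).$$

Vitali's covering lemma gives disjoint balls $S(x_j,r(x_j))$ such that each $S(x,r(x))$ lies in some $S(x_j,5r(x_j))$. There are at most $1/v$ of them, and by doubling each enlarged ball has measure at most $Cv$. By Chernoff's bound, each enlarged ball contains at most $CK$ of the first $M$ points, except with total probability at most $Me^{-cK}$. Again we have $CM/K$ suitable index sets.

Summing over the powers $M\le N$ of 2 completes the construction. □

PROOF OF THEOREM 1(a). Let the $j$th neighbor of $x$ have index $m$ and distance $r$. The indicator of $N_j(x)$ equals

$$1\{i\le n,\ |X_i-x|<r\}+1\{i\le m,\ |X_i-x|\le r\}-1\{i\le m,\ |X_i-x|<r\}.$$

Each of these three sets is contained in $N_j(x)$, and is either empty or of the form used in $W$. By (3.1),

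$$\|T_n-V_n\|_B\le3\kappa_2W(N,K)/k\quad\text{if }n\le N,\ k\le K.\tag{3.3}$$

For $N/2<n\le N$, take for $K$ the power of 2 with $K/2<k(n)\le K$. Summing Lemma 3 over the possible values of $K$ gives

$$P\Big\{\max_{N/2<n\le N}\|T_n-V_n\|_B>u\Big\}\le CNk(N/2)^{-1-\gamma}u^{-s}+CN^{d+3}e^{-ck(N/2)}.$$

By monotonicity, (2.2) implies (2.1), which in turn implies $k\ge n^{1/2}$ for large $n$. The right side therefore tends to zero under (2.1). Under (2.2) it is summable over the powers $N$ of 2, by Cauchy condensation, and the Borel–Cantelli lemma applies.

For any $r>0$, cover $B$ by finitely many balls of radius $r$ centered in $B$. With probability 1, each eventually contains at least $k$ design points. Hence $\sup_{x\in B}|X^x_{kn}-x|\to0$, and so $\|V_n-R\|_B\to0$, with probability 1. □

For an arbitrary design, Lemma 2 applied to all $N$ points gives $P\{W(N,N)>y\}\le CN^{s-\gamma}y^{-s}$. Together with (3.3), this proves the sufficiency of (2.3).

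For the lower bounds we need an estimate for integrals over balls of varying radius. With $\hat g(\xi)=\int g(z)e^{-i\xi\cdot z}dz$, the indicator of $S(0,r)$ has Fourier transform

$$m(r,\xi)=(2\pi r/|\xi|)^{d/2}J_{d/2}(r|\xi|)=c_d\,r^{(d-1)/2}|\xi|^{-(d+1)/2}\{\cos(r|\xi|-\omega_d)+e(r|\xi|)\}.\tag{3.4}$$

Here $\omega_d=(d+1)\pi/4$. By the standard expansions of the Bessel function, $e(z)$ and $ze'(z)$ are bounded on $(0,\infty)$.

**LEMMA 4.** *Let $r:\mathbb R^d\to[r_0,Lr_0]$ have Lipschitz constant at most $1-\eta$, where $0<\eta<1$. Let $g$ be real, with $\hat g$ smooth, compactly supported, and zero for $|\xi|<\lambda$. Then*

$$\int\Big(\int_{S(x,r(x))}g\Big)^2dx\le C(d,L,\eta)\,r_0^{d-1}\lambda^{-d-1}\|g\|_2^2.$$

PROOF. By scaling, take $r_0=1$. Define $p$ by $\hat p=|\xi|^{-(d+1)/2}\hat g$. Let $u_1(\cdot,\tau)$ and $u_2(\cdot,\tau)$ have Fourier transforms $\cos(\tau|\xi|-\omega_d)\hat p$ and $e(\tau|\xi|)\hat p$. By (3.4), it suffices to bound the $L_2$ norms of $u_1(x,r(x))$ and $u_2(x,r(x))$ by $C\|p\|_2$.

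For $u_2$, this follows from Plancherel's theorem and

$$|u_2(x,r(x))|\le|u_2(x,1)|+\int_1^L|\partial_\tau u_2(x,\tau)|\,d\tau.$$

Next, $u_1=v_\tau$, where $v(\cdot,\tau)$ has transform $|\xi|^{-1}\sin(\tau|\xi|-\omega_d)\hat p$. The function $v$ solves the wave equation, so

$$\partial_\tau(v_\tau^2+|\nabla v|^2)=2\operatorname{div}(v_\tau\nabla v).$$

Integration over $\{0<\tau<r(x)\}$ gives the energy identity

$$\int\big(v_\tau^2+|\nabla v|^2+2v_\tau\nabla v\cdot\nabla r\big)(x,r(x))\,dx=\|p\|_2^2.$$

The integrand is at least $(1-|\nabla r|^2)v_\tau^2\ge\eta u_1^2$. □

Now let Condition 1 and Assumption 2(ii) hold, with density $0<f_0\le f\le f_1$ on an open ball $O$. Let $Q\subset Q'$ be the concentric closed balls with one third and two thirds of its radius. For $x\in Q$ and $j\le k$, define $r_j(x)$ by $\mu(S(x,r_j(x)))=j/n$. For large $n$ these balls lie in $Q'$, and $r_j$ lies between two constant multiples of $(j/n)^{1/d}$.

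The function $r_j$ has Lipschitz constant at most $1-\eta$, where $\eta=f_0/(8f_1)$. To see this, move the center of a ball of radius $r$ by a small distance $\tau$, and increase its radius by $(1-\eta)\tau$. To first order, half of its boundary moves outward by at least $(1-\eta)\tau$, and no part moves inward by more than $\eta\tau$. Its measure therefore increases by at least

$$c\tau r^{d-1}\{f_0(1-\eta)/2-f_1\eta\}+o(\tau)>0.$$

This gives the Lipschitz bound locally, and hence on $Q$. Extend $r_j$ to $\mathbb R^d$ by composing it with the projection onto $Q$, and put

$$H(x,z)=\sum_{j\le k}\nu_j1\{|z-x|\le r_j(x)\}.$$

**LEMMA 5.** *There is $\delta_0>0$ such that, for large $n$ and $0<\delta\le\delta_0$, some measurable function $\psi(x,z)$ on $Q\times\mathbb R^d$ has the following properties.*

(i) $|\psi|\le C$, $\ \int|\psi(x,z)|\,dz\le C\delta h^d$, *and* $\int_Q|\psi(x,z)|\,dx\le C\delta h^d$.

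(ii) $\int H(x,z)\psi(x,z)\,dz\ge c\delta h^d$.

(iii) *Put $\ell=\delta h$. If each cube of a grid of side $\ell$ contains at most $M$ of the points $z_i$, then*

$$\int_Q\Big(\sum_ib_i\psi(x,z_i)\Big)^2dx\le CM\delta h^d\sum_ib_i^2.$$

PROOF. Let $\hat H$ be the Fourier transform of $H(x,\cdot)$. By (3.4), $|\hat H(\xi)|^2\le Ch^{d-1}|\xi|^{-d-1}$. Also, $H(x,\cdot)$ is at least $\kappa_1$ on $S(x,r_k(x))$ and vanishes outside it. Thus, for $|y|=\ell$ and small $\delta_0$,

$$c\delta h^d\le\int|H(x,z+y)-H(x,z)|^2dz\le C\int|\hat H(\xi)|^2\min(1,\ell^2|\xi|^2)\,d\xi.$$

The regions $\ell|\xi|<\alpha$ and $\ell|\xi|>1/\alpha$ contribute at most $C\alpha\delta h^d$ to the last integral. Hence, for a small fixed $\alpha$,

$$\int_{\alpha\le\ell|\xi|\le1/\alpha}|\hat H|^2\ge c\delta h^d.$$

Choose a real radial $\phi$ whose transform is smooth, nonnegative, compactly supported, zero for $|\xi|<\alpha/2$, and equal to 1 for $\alpha\le|\xi|\le1/\alpha$. Put $\phi_\ell(z)=\ell^{-d}\phi(z/\ell)$ and $\psi(x,\cdot)=H(x,\cdot)*\phi_\ell$. Then $\psi$ is bounded, and (ii) follows from Plancherel's theorem.

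Since $\int\phi=0$,

$$\psi(x,z)=\int\{H(x,z-y)-H(x,z)\}\phi_\ell(y)\,dy.$$

For (i), it suffices to show that $|H(x,z-y)-H(x,z)|$ has integral at most $Ch^{d-1}|y|$, both in $z$ and in $x$. This is clear for the integral in $z$, and for the integral in $x$ when $|y|\ge h$. When $|y|<h$, the $j$th term of the difference vanishes unless $\big||x-z|-r_j(x)\big|\le|y|$. On each ray from $z$, this confines $x$ to an interval of length at most $2|y|/\eta$ within distance $Ch$ of $z$. Polar coordinates give the bound.

For (iii), write $\sum b_i\psi(x,z_i)=\int H(x,z)g(z)\,dz$, where $g(z)=\sum b_i\phi_\ell(z_i-z)$. Since $\phi*\phi$ decreases rapidly, the matrix with entries $(\phi_\ell*\phi_\ell)(z_i-z_j)$ has absolute row sums at most $CM\ell^{-d}$. Therefore $\|g\|_2^2\le CM\ell^{-d}\sum b_i^2$. Apply Lemma 4 to each $r_j$, with $\lambda=\alpha/(2\ell)$, and use Minkowski's inequality. The resulting bound is $Ch^{d-1}\ell^{d+1}\|g\|_2^2$, which gives (iii). □

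Write $kT_n(x)=\sum_{i\le n}w_i(x)Y_i$, so that $w_i(x)=\sum_j\nu_j1\{i\in N_j(x)\}$. The corresponding weights for $\hat T_n$ are $\hat w_i(x)=w_i(X^x_{1n})$.

**LEMMA 6.** *For $x\in Q$ and large $n$,*

$$E\sum_{i\le n}|w_i(x)-H(x,X_i)|\le Ck^{1-1/d},$$

*and the same holds for $\hat w_i$.*

PROOF. Let $F_j=\{i\le n:|X_i-x|\le r_j(x)\}$. One of $F_j$ and $N_j(x)$ contains the other, and $|F_j|$ is binomial with mean $j$. Hence $E|N_j(x)\triangle F_j|\le j^{1/2}\le k^{1-1/d}$, which proves the first assertion.

Define $F_j^*$ with the same radius $r_j(x)$ but with center $x^*=X^x_{1n}$. The same nesting argument gives

$$|N_j(x^*)\triangle F_j|\le2|F_j^*\triangle F_j|+\big||F_j|-j\big|.$$

Let $\Delta_i$ be the distance from $x$ to the nearest of the first $n$ design points other than $X_i$. It is independent of $X_i$, and $E\Delta_i^d\le C/n$. If $i\in F_j^*\triangle F_j$, then $\big||X_i-x|-r_j(x)\big|\le\Delta_i$. Consequently,

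$$E|F_j^*\triangle F_j|\le CnE(h^{d-1}\Delta_1+\Delta_1^d)\le Ck^{1-1/d}.\qquad\square$$

We can now construct the errors.

**LEMMA 7.** *Let Condition 1 and Assumption 2(ii) hold. There are constants $c_0,C_0>0$ with the following property. Suppose that $n_{j+1}\ge2n_j$, $k_j=k(n_j)$, $u_j\ge k_j^{-1/d}$, $\Lambda_j\ge1$, and*

$$\delta_j=\Lambda_j(u_j^{t-2}/k_j)^{1/(t+d-2)}\to0.$$

*Put $\pi_j=\min\{1,\ c_0\Lambda_j^{1-d}u_j^{-s}n_jk_j^{-1-\gamma}\}$. Then there are errors satisfying Assumption 1, jointly symmetric and of variance 1 given $\mathcal X$, such that for every continuous $R$ and all large $j$,*

$$P\{\|T_{n_j}-R\|_B\ge c_0u_j\mid\mathcal X,\varepsilon_1,\dots,\varepsilon_{n_{j-1}}\}\ge\tfrac12\pi_jp_j.\tag{3.5}$$

*Here $p_j\in[0,1]$ is $\mathcal X$-measurable and $Ep_j\ge1-C_0/\Lambda_j$. The same conclusion holds for $\hat T_{n_j}$.*

PROOF. Fix a large $j$ and drop it from the notation. We define the errors on the block $I=\{i:n/2<i\le n\}$. The hypothesis on $u$ gives $\delta\ge\Lambda k^{-1/d}$. Take $\psi$ and $\ell$ from Lemma 5, and put

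$$M=4f_1n\ell^d=4f_1k\delta^d\ge4f_1\Lambda^d.$$

Set $\theta_i=1/f(X_i)$ if $X_i\in Q'$ and its grid cube contains at most $M$ design points of the block. Set $\theta_i=0$ otherwise.

Independently of the design and of each other, let $\zeta$ be uniform on $Q$, let $\sigma$ be a fair sign, and let $J$ be Bernoulli with mean $\pi$. Define

$$\varepsilon_i'=\sigma J\,(u/\delta)\,\theta_i\psi(\zeta,X_i),\qquad i\in I.$$

By Lemma 5 and (3.2), whenever $\sum b_i^2=1$,

$$E\Big\{\Big(\sum b_i\varepsilon_i'\Big)^2\Bigm|\mathcal X\Big\}\le C\pi u^2\delta^{d-1}k^2/n=C\pi\Lambda^{d-1}u^sk^{1+\gamma}/n,$$

$$E(|\varepsilon_i'|^t\mid\mathcal X)\le C\pi u^t\delta^{1-t}k/n=C\pi\Lambda^{1-t}u^sk^{1+\gamma}/n.$$

Both are at most 1 if $c_0$ is small. Let $\Sigma$ be the conditional covariance matrix of $\varepsilon'$, and put

$$\varepsilon=\varepsilon'+(\mathrm{Id}-\Sigma)^{1/2}G,$$

where $G$ is an independent standard normal vector. Use independent auxiliary variables for different blocks, and independent standard normal errors outside the blocks. These errors have all the stated moment and symmetry properties.

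For $x\in Q$, compare

$$Z(x)=\sum_{i\in I}w_i(x)\theta_i\psi(x,X_i)\quad\text{with}\quad Z_0(x)=\sum_{i\in I,\ X_i\in Q'}\frac{H(x,X_i)\psi(x,X_i)}{f(X_i)}.$$

By Lemma 5, $EZ_0(x)\ge ck\delta$ and $\operatorname{Var}Z_0(x)\le Ck\delta$. Given $X_i\in Q'$, the number of other block points in its cube is binomial with mean at most $M/4$. By Chebyshev's inequality, $\theta_i=0$ then has conditional probability at most $C/\Lambda$. With Lemmas 5(i) and 6, this yields

$$E|Z(x)-Z_0(x)|\le Ck^{1-1/d}+Ck\delta/\Lambda\le Ck\delta/\Lambda.$$

Since $k\delta\ge\Lambda$, the inequalities of Chebyshev and Markov give $P\{Z(x)\ge c_0k\delta\}\ge1-C_0/\Lambda$, provided $c_0$ is small. Put $p=P\{Z(\zeta)\ge c_0k\delta\mid\mathcal X\}$.

Finally, $T_n(\zeta)-R(\zeta)$ is the sum of $\sigma JuZ(\zeta)/(k\delta)$ and terms that do not involve $\sigma$. If $J=1$ and $Z(\zeta)\ge c_0k\delta$, then at least one of the two values of $\sigma$ makes its absolute value at least $c_0u$. This proves (3.5). For $\hat T_n$, replace $w_i$ by $\hat w_i$. □

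PROOF OF THEOREM 1(b). If (2.1) fails, choose $n_j$ with $n_{j+1}\ge2n_j$ and $n_jk_j^{-1-\gamma}\ge c$. Take $u_j=1$ and $\Lambda_j=1+2C_0$. By (3.5), $P\{\|T_{n_j}-R\|_B\ge c_0\}$ stays bounded away from zero.

If (2.2) fails, take $n_j=2^j$. By condensation, $\sum_j\min(1,n_jk_j^{-1-\gamma})=\infty$. Let $u_j=\Lambda_j\to\infty$ so slowly that $\delta_j\to0$ and $\sum\pi_j=\infty$. Since $E(1-p_j)\to0$,

$$\sum_{j\le m}\pi_jp_j\Big/\sum_{j\le m}\pi_j\to1\quad\text{in probability}.$$

Thus $\sum\pi_jp_j=\infty$ with probability 1. By (3.5) and Lévy's conditional Borel–Cantelli lemma, $\|T_{n_j}-R\|_B\ge c_0u_j$ for infinitely many $j$, with probability 1. □

PROOF OF THEOREM 2. Under Assumption 3, $\mu(S(x,r))$ lies between constant multiples of $r^d$ for $x\in B$ and $r\le\operatorname{diam}B$. Cover $B$ by at most $Cn/k$ balls of radius $h$ centered in $B$. For a large constant $b$, the concentric balls of radius $(b-1)h$ have measure at least $2k/n$. Since $k\ge n^{1/2}$ eventually, Chernoff's bound gives

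$$P\Big\{\sup_{x\in B}|X^x_{kn}-x|\le bh\Big\}\to1.\tag{3.6}$$

Hence $\|V_n-R\|_B=O_P(h)$. Lemma 3 and (3.3), with $K=k$ and $n\le N<2n$, give $\|T_n-V_n\|_B=O_P(a_n)$.

For sharpness, take $R(x)=|x-x_0|$ with $x_0\in B$. Use Lemma 7 with $n_j=2^j$, $u_j=a_{n_j}$ and $\Lambda_j=1+2C_0$. This is permitted because $a_n\to0$ and $a_n\ge k^{-\gamma/s}\ge k^{-1/d}$. Along $n_j$, the error is at least $c_0a_n$ with probability bounded away from zero.

Moreover, for small $c$, with probability at least $1/2$ no more than $k/2$ design points lie within $ch$ of $x_0$. On this event, any average of $R$ over $k$ of the design points with the weights $c_{in}$ is at least $\kappa_1ch/2$. By the symmetry of the errors, $T_n(x_0)-R(x_0)\ge\kappa_1ch/2$ with probability at least $1/4$. So the error is not $o_P(h+a_n)$.

Finally, $h$ increases and $a_n$ decreases with $k$. They are equal when $h^{s+d(1+\gamma)}=n^{-\gamma}$, that is, when $h=n^{-\beta}$. Sequences $k$ violating (2.1) are excluded by Theorem 1(b). □

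PROOF OF THEOREM 3. By (3.6), the bias is $O_P(h)$. Let $\operatorname{rk}_i(x)$ be the rank of $X_i$ by distance from $x$. Since $\sum_{j\le k}w(j/k)\ge ck$, it suffices to prove

$$\sup_{x\in B}\Big|\sum_{i\le n}\varepsilon_iw(\operatorname{rk}_i(x)/k)\Big|=O_P(n^{1/2}).\tag{3.7}$$

Measure lengths in units of $h$. The design density becomes $h^df_h$, where $f_h(x)=f(hx)$ is bounded and $\|f_h\|_2^2\le Ch^{-d}$. Put

$$F(x,y)=\int_{S(x,|y|)}f_h=(n/k)\,\mu(S(x,|y|)).$$

For $x\in B$ and $|y|\ge b$ we have $F\ge2$. For a small $b_0\in(0,b)$, we have $w(F)=1$ whenever $|y|\le b_0$.

*Replacing the ranks.* Cover $B$ by at most $Cn/k$ unit balls $Q_l$, and let $Q_l^*$ be the concentric balls of radius $b+1$. Let $M_l$ be the number of design points in $Q_l^*$. Let $\Delta_l$ be the supremum of $|\#\{i\le n:X_i\in S\}-n\mu(S)|$ over open or closed balls $S\subset Q_l^*$.

The moment bound for empirical processes on VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1), applied given $M_l$, yields

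$$E(\Delta_l^2\mid M_l)\le CM_l+2(M_l-EM_l)^2.$$

Since $M_l$ is binomial with mean at most $Ck$, it follows that $E\Delta_l^2M_l^2\le Ck^3$. On the event in (3.6), for $x\in Q_l\cap B$,

$$\Big|\sum_i\varepsilon_i\{w(\operatorname{rk}_i(x)/k)-w(F(x,X_i-x))\}\Big|\le\frac{C\Delta_l}{k}\sum_{X_i\in Q_l^*}|\varepsilon_i|.$$

The right side has second moment at most $Ck$. Its maximum over $l$ therefore has second moment at most $Cn$. We may thus replace $\operatorname{rk}_i(x)/k$ by $F(x,X_i-x)$ in (3.7).

*A Sobolev bound.* Put $q=(d+1)/2$, and write $\|\cdot\|_{(q)}$ for the $L_2$ Sobolev norm of order $q$. Choose smooth compactly supported functions $\chi_0,\chi_1$ with values in $[0,1]$ as follows:

- $\chi_0=1$ for $|y|\le b$, and $\chi_0=0$ for $|y|\ge2b$;
- $\chi_1=1$ for $b_0\le|y|\le2b$, and $\chi_1=0$ near the origin.

Put $g(x,y)=\chi_1(y)F(x,y)$. For $x\in B$, $w(F(x,z-x))$ coincides with

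$$L(x,z)=\chi_0(z-x)+\chi_0(z-x)\{w(g(x,z-x))-1\}.$$

The Fourier transform of $g$ in $x$ is $\hat f_h(\xi)\chi_1(y)m(|y|,\xi)$. The $y$-derivatives of order $j$ of $\chi_1(y)m(|y|,\xi)$ are $O((1+|\xi|)^{j-q})$. As a function of $y$, this factor therefore has $L_2$ norm $O((1+|\xi|)^{-q})$ and, by interpolation, bounded Sobolev norm of order $q$. Hence, on $\mathbb R^{2d}$,

$$\|g\|_{(q)}^2\le C\|f_h\|_2^2\le Ch^{-d}.$$

For smooth $\Phi$ with $\Phi(0)=0$, one has $\|\Phi(g)\|_{(q)}\le C\|g\|_{(q)}$, with $C$ depending only on $d$, $\Phi$ and a bound for $|g|$ (Bahouri, Chemin and Danchin, 2011, Theorem 2.87). Apply this with $\Phi=w-1$, extended by zero to negative arguments. Multiplication by $\chi_0(y)$ and the substitution $y=z-x$ are bounded operations on the Sobolev space. So the second term $L_1$ of $L$ satisfies

$$\int\|L_1(\cdot,z)\|_{(q)}^2\,dz\le Ch^{-d}.$$

The first term has constant Sobolev norm in $x$, and the design density is at most $Ch^d$. Thus $E\|L(\cdot,X_i)\|_{(q)}^2\le C$. Since $q>d/2$, Sobolev embedding and the orthogonality of the errors give

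$$E\sup_x\Big|\sum_i\varepsilon_iL(x,X_i)\Big|^2\le CE\Big\|\sum_i\varepsilon_iL(\cdot,X_i)\Big\|_{(q)}^2\le Cn.$$

This proves (3.7). □

PROOF OF COROLLARIES 1 AND 2. The upper bounds follow from

$$\|\hat T_n-R\|_B\le\|T_n-R\|_B+\sup_{x\in B}|R(X^x_{1n})-R(x)|.$$

The lower bounds follow from the assertion of Lemma 7 for $\hat T_n$, together with the bias argument in the proof of Theorem 2, which applies to $\hat T_n(x_0)$ unchanged. □
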